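\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\vp}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Stable phase retrieval and the distance to failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame for a Hilbert space does $C$-stable phase retrieval when the magnitudes of the frame coefficients determine each vector, up to a unimodular scalar, in a $C$-Lipschitz way. Alharbi, Freeman, Ghoreishi, Lois, and Sebastian gave a dimension-free bound on the change in $C$ under a perturbation of the frame. We give a short and self-contained proof of their theorem, over both the real and the complex scalars. We show that a frame does $C$-stable phase retrieval exactly when every family at $\ell_2$-distance less than $1/C$ from it does phase retrieval. The perturbation theorem then follows from the triangle inequality, with the best possible constant.
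\end{abstract}

\maketitle

\section{Introduction}

A frame encodes a vector by a redundant list of linear measurements, and phase retrieval asks for the vector when only the magnitudes of these measurements are known. The measurement vectors are themselves known only approximately, so one needs to know how much stability is lost when they are moved.

Throughout, $H\neq\{0\}$ is a finite dimensional real or complex Hilbert space, and the index set $J$ may be finite or infinite. We write $\ell_2(J,H)$ for the normed space of families $X=(x_j)_{j\in J}$ in $H$ with
$$\|X\|=\Big(\sum_{j\in J}\|x_j\|^2\Big)^{\frac12}<\infty.$$
The {\em analysis operator} of $X$ is given by $\Theta_Xx=(\langle x,x_j\rangle)_{j\in J}$, and $X$ is a {\em frame} with {\em frame bounds} $B\geq A>0$ if
\begin{equation}\label{E:frame}
A\|x\|^2\leq\|\Theta_Xx\|_{\ell_2(J)}^2\leq B\|x\|^2\qquad\text{for all }x\in H.
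\end{equation}
Summing \eqref{E:frame} over an orthonormal basis shows that every frame belongs to $\ell_2(J,H)$.

Let $d(x,y)=\min_{|\lambda|=1}\|x-\lambda y\|$. A family $X\in\ell_2(J,H)$, spanning or not, does {\em phase retrieval} if $|\Theta_Xx|=|\Theta_Xy|$ implies $d(x,y)=0$. It does {\em $C$-stable phase retrieval} if
\begin{equation}\label{E:stable}
d(x,y)\leq C\big\||\Theta_Xx|-|\Theta_Xy|\big\|_{\ell_2(J)}\qquad\text{for all }x,y\in H.
\end{equation}

Christensen \cite{C} estimated the frame bounds of a perturbed frame, and Balan \cite{B} showed that small perturbations preserve phase retrieval. Alharbi, Freeman, Ghoreishi, Lois, and Sebastian then controlled the constant in \eqref{E:stable}. The frame bounds in their statement are those of Christensen.

\begin{thm}[{\cite[Theorem 1.2]{AFGLS}}]\label{T:AFGLS}
Suppose that $X$ is a frame of $H$ with frame bounds $B\geq A>0$ and that $X$ does $C$-stable phase retrieval. If $\|X-Y\|^2<\vp<2^{-4}C^{-4}B^{-1}$, then $Y$ is a frame with frame bounds $A(1-\sqrt{\vp/A})^2$ and $B(1+\sqrt{\vp/B})^2$, and $Y$ does $C(1-4C^2\sqrt{\vp B})^{-\frac12}$-stable phase retrieval.
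\end{thm}

The proof in \cite{AFGLS} has two parts. The first is the theorem of \cite{AAFG} that \eqref{E:stable} holds for all pairs once it holds for orthogonal pairs. This is proved in \cite{AAFG} by deforming a given pair into an orthogonal one and showing, through a case analysis and differentiation, that every coordinate of $\big||\Theta_Xx|-|\Theta_Xy|\big|$ decreases along the way. The second part expands $\||\Theta_Yx|-|\Theta_Yy|\|^2$ into three sums and estimates each of them. One can shorten the second part with the triangle inequality, but the argument still rests on the first. Versions of this reduction are known for Banach lattices \cite[Theorem 3.9]{FOPT} and for operator measurements \cite[Theorem 1.9]{NPSY}, and perturbations of subspaces of Banach lattices are treated in \cite[Section 4.4]{FOPT}.

We replace both parts by the following description of the stability constant.

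\begin{thm}\label{T:ball}
For $X\in\ell_2(J,H)$ and $C>0$, the following are equivalent.
\begin{enumerate}
\item $X$ does $C$-stable phase retrieval.
\item Every $Z\in\ell_2(J,H)$ with $\|X-Z\|<C^{-1}$ does phase retrieval.
\end{enumerate}
\end{thm}

One implication is an orthogonal projection and the other is the Cauchy--Schwarz inequality. The stability assertion in Theorem \ref{T:AFGLS} follows because the ball of radius $C^{-1}$ about $X$ contains the ball of radius $C^{-1}-\sqrt\vp$ about $Y$. The complete proof is in Section \ref{S:proof}, and it quotes no result from frame theory or phase retrieval. Section \ref{S:compare}, which is not needed for the proof, shows that the resulting constant $C(1-C\sqrt\vp)^{-1}$ is optimal.

The principle that a condition number is the reciprocal of a distance to ill-posed problems is classical. Its model is the Eckart--Young theorem \cite{EY}, and it is developed by Demmel in \cite{D}. For finite real frames, Theorem \ref{T:ball} can also be deduced from the Eckart--Young theorem, the complement property \cite{BCE}, and Balan and Wang's formula for the optimal lower Lipschitz bound \cite[Theorem 4.3]{BW}. That route is not available over the complex scalars, and we have not found Theorem \ref{T:ball} stated in the literature. Orthogonal vectors enter our argument only through the qualitative Lemma \ref{L:fail}, which is known. It follows by diagonalizing $xx^*-yy^*$, as in the proof of \cite[Lemma 9]{BCMN}. The explicit pair with which we prove it is, up to scaling, the one used in \cite{AAFG}, but we do not need their monotonicity estimate.

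\section{Perturbations and failure of phase retrieval}\label{S:proof}

For scalars $a$ and $b$ we have $\big||a|-|b|\big|=\min_{|\lambda|=1}|a-\lambda b|$. Hence,
\begin{equation}\label{E:min}
\big||\langle x,z\rangle|-|\langle y,z\rangle|\big|=\min_{|\lambda|=1}|\langle x-\lambda y,z\rangle|\qquad\text{for all }x,y,z\in H.
\end{equation}
In particular, $|\langle x,z\rangle|=|\langle y,z\rangle|$ if and only if $z\perp x-\lambda y$ for some $|\lambda|=1$.

\begin{lem}\label{L:fail}
If $Z$ fails phase retrieval, then $|\Theta_Zu|=|\Theta_Zv|$ for some orthogonal vectors $u\neq v$.
\end{lem}

\begin{proof}
Choose $x,y$ with $|\Theta_Zx|=|\Theta_Zy|$ and $d(x,y)>0$, and multiply $y$ by a unimodular scalar so that $\langle x,y\rangle\geq0$. The real polynomial $t\mapsto\langle x-ty,y-tx\rangle$ is nonnegative at $t=0$ and equals $-\|x-y\|^2$ at $t=1$, so it has a root $t\in[0,1]$. Then $u=x-ty$ and $v=y-tx$ are orthogonal, and $u-v=(1+t)(x-y)\neq0$. Finally, $|\Theta_Zu|=|\Theta_Zv|$ because $|a-tb|^2-|b-ta|^2=(1-t^2)(|a|^2-|b|^2)$ for all scalars $a,b$.
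\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ball}]
(1)$\Rightarrow$(2). Suppose that $Z=(z_j)_{j\in J}$ fails phase retrieval, and take $u,v$ from Lemma \ref{L:fail}. By orthogonality, $\|u-\lambda v\|=d(u,v)>0$ for every $|\lambda|=1$. For each $j$, choose $|\lambda_j|=1$ with $z_j\perp u-\lambda_jv$. By \eqref{E:min} and Cauchy--Schwarz,
\begin{equation}\label{E:CS}
\big||\langle u,x_j\rangle|-|\langle v,x_j\rangle|\big|\leq|\langle u-\lambda_jv,x_j-z_j\rangle|\leq d(u,v)\|x_j-z_j\|.
\end{equation}
Taking $\ell_2$-norms and using (1) gives $d(u,v)\leq C\,d(u,v)\|X-Z\|$. Thus, $\|X-Z\|\geq C^{-1}$.

(2)$\Rightarrow$(1). Let $x,y\in H$ with $d(x,y)>0$. For each $j$, let $\lambda_j$ attain the minimum in \eqref{E:min} for $z=x_j$, and let $z_j$ be the orthogonal projection of $x_j$ onto $(x-\lambda_jy)^\perp$. Then
\begin{equation}\label{E:proj}
\big||\langle x,x_j\rangle|-|\langle y,x_j\rangle|\big|=|\langle x-\lambda_jy,x_j\rangle|=\|x-\lambda_jy\|\|x_j-z_j\|\geq d(x,y)\|x_j-z_j\|.
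\end{equation}
The family $Z=(z_j)_{j\in J}\in\ell_2(J,H)$ satisfies $|\Theta_Zx|=|\Theta_Zy|$, so $\|X-Z\|\geq C^{-1}$ by (2). Taking $\ell_2$-norms in \eqref{E:proj} gives \eqref{E:stable}.
\end{proof}

The perturbation theorem follows, in a stronger form.

\begin{thm}\label{T:main}
If $X$ does $C$-stable phase retrieval and $\|X-Y\|^2<\vp<C^{-2}$, then $Y$ does $C(1-C\sqrt\vp)^{-1}$-stable phase retrieval.
\end{thm}

\begin{proof}
If $\|Y-Z\|<C^{-1}-\sqrt\vp$ then $\|X-Z\|<C^{-1}$, so $Z$ does phase retrieval by Theorem \ref{T:ball}. Now apply Theorem \ref{T:ball} to $Y$.
\end{proof}

It remains to compare constants and to record the frame bounds.

\begin{proof}[Proof of Theorem \ref{T:AFGLS}]
Let $x$ be a unit vector. Taking $y=0$ in \eqref{E:stable} gives $C^{-1}\leq\|\Theta_Xx\|\leq\sqrt B$. Hence $C\sqrt\vp\leq C^2\sqrt{\vp B}<\frac14$, and
$$(1-C\sqrt\vp)^2\geq1-2C\sqrt\vp\geq1-4C^2\sqrt{\vp B}>0.$$
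The stated stability constant therefore follows from Theorem \ref{T:main}.

By Cauchy--Schwarz, $\|\Theta_Xx-\Theta_Yx\|\leq\|X-Y\|<\sqrt\vp$. Thus,
$$\max(\sqrt A,C^{-1})-\sqrt\vp\leq\|\Theta_Yx\|\leq\sqrt B+\sqrt\vp.$$
As $C^{-1}>2\sqrt\vp$, the left side is positive and is at least $|\sqrt A-\sqrt\vp|$. Squaring gives the frame bounds.\footnote{The restatement in \cite[Theorem 2.2]{AFGLS} has $A(1-\sqrt{\vp/B})^2$ as the lower frame bound, which is a misprint. Indeed, suppose that $A<B$ and $\|\Theta_Xe\|^2=A$ for a unit vector $e$. Let $y_j=x_j-s\langle x_j,e\rangle e$ with $\sqrt{\vp/B}<s<\sqrt{\vp/A}$. Then $\|X-Y\|^2=s^2A<\vp$, while $\|\Theta_Ye\|^2=A(1-s)^2$ is below that bound.}
\end{proof}

\section{Comparisons of stability constants}\label{S:compare}

Unlike Theorem \ref{T:AFGLS}, Theorem \ref{T:main} does not involve the upper frame bound. Its constant and its threshold $C^{-2}$ are optimal for each individual frame.

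\begin{prop}\label{P:sharp}
Let $C$ be the smallest constant for which $X$ does $C$-stable phase retrieval, and let $\vp,K>0$. If every $Y$ with $\|X-Y\|^2<\vp$ does $K$-stable phase retrieval, then $\vp<C^{-2}$ and $K\geq C(1-C\sqrt\vp)^{-1}$.
\end{prop}

\begin{proof}
Let $r=\sqrt\vp+K^{-1}$ and suppose that $\|X-Z\|<r$. The family $Y=X+r^{-1}\sqrt\vp\,(Z-X)$ satisfies $\|X-Y\|<\sqrt\vp$ and $\|Y-Z\|<K^{-1}$. By Theorem \ref{T:ball} applied to $Y$, the family $Z$ does phase retrieval. By the same theorem, $X$ does $r^{-1}$-stable phase retrieval. Hence $\sqrt\vp+K^{-1}\leq C^{-1}$, which gives both claims.
\end{proof}

We close with two consequences of the proof of Theorem \ref{T:ball}. First, the implication (1)$\Rightarrow$(2) used \eqref{E:stable} only for an orthogonal pair. Following it by (2)$\Rightarrow$(1) shows that \eqref{E:stable} for orthogonal pairs implies \eqref{E:stable} for all pairs, with the same constant. So the reduction from \cite{AAFG}, which is the starting point of \cite{AFGLS}, is here a corollary.

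Second, the estimates \eqref{E:CS} and \eqref{E:proj} hold for each $j$ separately. Theorem \ref{T:ball} therefore holds for every $1\leq p\leq\infty$, provided that the $\ell_p$-norm is used both in \eqref{E:stable} and in the distance between families. In particular, if $X$ does $C$-stable phase retrieval in $\ell_p(J)$, as considered in \cite[Section 3]{AFGLS}, and $\|X-Y\|_{\ell_p(J,H)}\leq\delta<C^{-1}$, then $Y$ does $C(1-C\delta)^{-1}$-stable phase retrieval in $\ell_p(J)$.

\end{document}
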